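# FROM THE HAHN–BANACH THEOREM BACK TO THE FARKAS LEMMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over the set theory ZF, the generalized Farkas lemma of Dinh, Goberna, López, and Mo is equivalent to the Hahn–Banach theorem. We determine which compactness theorems for discrete constraint languages follow from it. A language is a set of finite relations on the integers. It is *compact* if a system of constraints written in it is solvable whenever all its finite subsystems are. It is a *Farkas language* if every unsolvable finite system has a Farkas certificate for its basic linear programming relaxation. We prove that the Hahn–Banach theorem implies the compactness of every Farkas language. Conversely, if ZF is consistent, then so is ZF with dependent choice, the Hahn–Banach theorem, and the statement that no other language is compact. The first result rests on a rounding theorem proved in ZF: in a Farkas language, fractional solutions can be rounded variable by variable by one rule that only compares probabilities. An example with absolute value equations shows that the classification does not extend to closed relations on an interval.

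**Key words.** Farkas lemma, Hahn–Banach theorem, infinite systems, linear programming relaxation, rounding, compactness, axiom of choice

**AMS subject classifications.** 46A22, 03E25, 90C05, 90C10, 08A70

## 1. Introduction

The Farkas lemma states that an unsolvable finite system of linear inequalities can be refuted by adding up its members with suitable multipliers. The Hahn–Banach theorem (HB) plays the same role for infinite systems, but it is not provable in Zermelo–Fraenkel set theory without the axiom of choice (ZF). Łoś and Ryll-Nardzewski [17] derived it from the ultrafilter theorem, and Pincus [21] showed that it is strictly weaker. Its consequences nevertheless reach well outside convex analysis. It yields a nonmeasurable set [9] and the Banach–Tarski paradox [20], although not a nonprincipal ultrafilter [22].

Dinh, Goberna, López, and Mo [7] asked whether generalized versions of the Farkas lemma can serve as a basis for fundamental results of mathematics. They deduced the Hahn–Banach and Mazur–Orlicz theorems from a version governed by a closedness condition (see [8] for recent work on such conditions). Over ZF that version has exactly the strength of HB (Proposition 4.1). This raises the question of how far their approach can go. For which nonconvex constraints does it allow one to pass from finite systems to infinite ones?

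For discrete constraints such a passage is called a compactness theorem, and the two ends of the scale are known for finite constraint languages. Rorabaugh, Tardif, and Wehlau [23] proved in ZF that languages of width one, those decided by arc consistency, are compact. Tardif [24] showed that the compactness of any other language yields a nonmeasurable set. At the other end, Kátay, Tóth, and Vidnyánszky [12] proved that compactness implies the ultrafilter theorem exactly when the language has no cyclic polymorphism. Further compactness principles are compared in [3], [16]. To our knowledge, the languages whose compactness follows from HB have not been identified.

This paper identifies them as the languages whose finite systems obey a Farkas lemma. For a set $\Gamma$ of finite relations on $\mathbb Z$, consider the following statements, made precise in sections 2 and 3:

(a) Every unsolvable finite $\Gamma$-system has a Farkas certificate.

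(b) $\Gamma$ has symmetric polymorphisms of all arities.

(c) $\Gamma$ has a rounding rule whose value at a probability $\mu$ depends only on the support of $\mu$ and on the comparisons $\mu(B)\le\mu(B')$.

(d) $\Gamma$ is compact.

We establish

$$
(b)\ \underset{\rm ZF}{\Longleftrightarrow}\ (a)\ \underset{\rm ZF}{\Longleftrightarrow}\ (c)\ \underset{\rm ZF+HB}{\Longrightarrow}\ (d)\ \underset{\text{in }\mathfrak N}{\Longrightarrow}\ (a),
$$

where $\mathfrak N$ is a single model of ZF, HB, and the axiom of dependent choice (DC). For finite $\Gamma$, assuming ZF consistent, it follows that (d) is provable from HB if and only if (a) is true.

The equivalence (a) $\Leftrightarrow$ (b) is due to Kun, O'Donnell, Tamaki, Yoshida, and Zhou [14]; see also [1]. It does not by itself give (d). Symmetric polymorphisms round probabilities that have a common denominator, whereas HB produces arbitrary real ones. The obvious ways to close this gap use a Hamel basis or an ultrafilter. Statement (c) closes it without any choice. Its proof uses a consistency theorem of Kozik [13] and an idea of Brady. The model $\mathfrak N$ is built from random reals and averaging, in the tradition of [21], [22].

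Section 2 fixes the terminology, and section 3 proves the rounding theorem. Section 4 derives compactness from HB, and section 5 constructs $\mathfrak N$. Section 6 states the resulting equivalence and shows that it fails for continuous unknowns.

## 2. Preliminaries

We work in ZF unless another axiom is named. HB is the statement that a linear functional on a subspace of a real vector space, dominated there by a real-valued sublinear function $S$ on the whole space, has a linear extension dominated by $S$.

A *language* is a set $\Gamma$ of nonempty finite relations $R\subset\mathbb Z^n$, where $n\ge1$ may depend on $R$. A *$\Gamma$-system* consists of an arbitrary set $V$ of variables and a set of *constraints* $c=(R;v_1,\dots,v_n)$, with $R\in\Gamma$ and $v_i\in V$. We write $R_c$ for the relation of $c$ and say that the position $(c,i)$ *carries* $v_i$. A *solution* is a map $x:V\to\mathbb Z$ such that $(x(v_1),\dots,x(v_n))\in R$ for every constraint.

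A system is *finite* if it has finitely many constraints, and *finitely solvable* if all its finite subsystems have solutions. The language $\Gamma$ is *compact* if every finitely solvable $\Gamma$-system has a solution.

A finitely solvable system with countably many variables always has a solution. Indeed, go through the variables that occur in constraints, and give each the least value that preserves finite solvability. Such a value exists because there are only finitely many candidates.

Given a system, let $Y$ be the space of families $y=(y_{c,i})$ of functions $\mathbb Z\to\mathbb R$, indexed by the positions, such that only finitely many numbers $y_{c,i}(d)$ are nonzero. Put

$$
M:=\Big\{y\in Y:\ \sum_{(c,i)\text{ carrying }v}y_{c,i}=0\ \text{ for all }v\in V\Big\}.
$$

**DEFINITION 2.1.** *A* Farkas certificate *for the system is an element $y\in M$ such that*

$$
\sum_c\ \min_{r\in R_c}\ \sum_i y_{c,i}(r_i)>0. \tag{2.1}
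$$

*We call $\Gamma$ a* Farkas language *if every unsolvable finite $\Gamma$-system has a Farkas certificate.*

Let $\Delta(E)$ be the set of finitely supported probabilities on $E$. For $\lambda\in\Delta(R)$, denote its marginals by $\lambda_1,\dots,\lambda_n$. A *fractional solution* is a family $(\mu_v)_{v\in V}$ in $\Delta(\mathbb Z)$ such that each constraint $(R;v_1,\dots,v_n)$ admits some $\lambda\in\Delta(R)$ with $\lambda_i=\mu_{v_i}$ for all $i$. These conditions form the *basic linear programming relaxation* of the system.

**LEMMA 2.2.** *A system with a fractional solution has no Farkas certificate. The converse holds for finite systems and, under HB, for all systems.*

*Proof.* Given a fractional solution, bound each minimum in (2.1) from above by the mean with respect to the corresponding $\lambda$. These means add up to $0$ because $y\in M$.

Conversely, suppose that there is no certificate. Then the sublinear function

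$$
S(y):=\sum_c\ \max_{r\in R_c}\ \sum_i y_{c,i}(r_i)
$$

is nonnegative on $M$. By HB there is a linear $L\le S$ on $Y$ that vanishes on $M$. For a finite system HB is not needed, since $Y$ has a countable basis and one can extend one dimension at a time.

Write $L(y)=\sum z_{c,i}(d)\,y_{c,i}(d)$. The inequality $L\le S$ forces $z_{c,i}(d)=0$ when $d\notin\operatorname{pr}_iR_c$. By separation in finite dimensions, it also places $(z_{c,i})_i$ in the polytope $\{(\lambda_i)_i:\lambda\in\Delta(R_c)\}$. Since $L$ vanishes on $M$, the function $z_{c,i}$ depends only on the variable carried by $(c,i)$. This defines a fractional solution, with unused variables receiving the point mass at $0$. $\square$

An operation $s$ of arity $N$ *preserves* $R$ if, applied coordinatewise to any $N$ tuples of $R$, it returns a tuple of $R$. It is a *polymorphism* of $\Gamma$ if it preserves every $R\in\Gamma$. It is *symmetric* if it is invariant under permutations of its arguments, and *idempotent* if $s(a,\dots,a)=a$ for all $a$.

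A *step* from $v_i$ to $v_j$ consists of a constraint $(R;v_1,\dots,v_n)$ and two indices $i,j$. It takes a set $B$ to $\{r_j:r\in R,\ r_i\in B\}$. A *walk* $p$ is a finite sequence of consecutive steps, and $B+p$ is the result of applying them in order. Concatenation of walks is written additively.

We use the following special case of Kozik's theorem on $jpq$-consistency.

**THEOREM 2.3** (see [13]). *Consider a finite system whose relations lie in powers of a finite set $A$. Suppose that for each $N$ they are all preserved by one idempotent symmetric operation $A^N\to A$. Assume the following:*

(i) *There are nonempty sets $A_v$ such that $\operatorname{pr}_iR=A_{v_i}$ for every constraint $(R;v_1,\dots,v_n)$ and every $i$.*

(ii) *For every variable $v$ and all walks $p,q$ from $v$ to $v$, there is $k$ such that $a\in\{a\}+k(p+q)+p$ for all $a\in A_v$.*

*Then the system has a solution.*

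The result in [13] covers all templates of bounded width, that is, those whose idempotent polymorphism algebra generates a congruence meet-semidistributive variety. Our hypothesis implies this by [19], because idempotent symmetric operations are weak near-unanimity operations.

## 3. A new characterization of the discrete Farkas lemma

The *type* of $\mu\in\Delta(\mathbb Z)$, written $\operatorname{tp}\mu$, consists of its support together with the relation $\mu(B)\le\mu(B')$ between subsets of the support. There are countably many types, and finitely many with a given support.

An *ordinal rounding rule* for $\Gamma$ is a map $\rho:\Delta(\mathbb Z)\to\mathbb Z$ such that $\rho(\mu)$ depends only on $\operatorname{tp}\mu$ and

$$
(\rho(\lambda_1),\dots,\rho(\lambda_n))\in R\qquad\text{for all }R\in\Gamma,\ \lambda\in\Delta(R).
$$

Equivalently, it is a solution of the $\Gamma$-system $\sigma_\Gamma$ whose variables are the types and whose constraints are

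$$
(R;\operatorname{tp}\lambda_1,\dots,\operatorname{tp}\lambda_n),\qquad R\in\Gamma,\ \lambda\in\Delta(R). \tag{3.1}
$$

Such a rule turns every fractional solution $(\mu_v)$ of every $\Gamma$-system into the solution $v\mapsto\rho(\mu_v)$.

**THEOREM 3.1** (rounding theorem). *For every language $\Gamma$, the following statements are equivalent:*

(a) *$\Gamma$ is a Farkas language.*

(b) *$\Gamma$ has a symmetric polymorphism $\mathbb Z^N\to\mathbb Z$ for every $N\ge1$.*

(c) *$\Gamma$ has an ordinal rounding rule.*

We first treat comparisons without ties. A *ranking* of a nonempty finite set $E$ is a strict linear order $\prec$ on its power set $2^E$ that extends strict inclusion. A map $\pi$ defined on $E$ takes $\prec$ to a ranking $\pi(\prec)$ of $\pi(E)$, in which $B$ precedes $B'$ when $\pi^{-1}B\prec\pi^{-1}B'$. This operation respects composition of maps.

The next lemma is a variant of Brady's rounding of "vague solutions," and the device of integer labels followed by Ramsey's theorem is his. We recall it from his lectures on that subject; see [4] for the surrounding theory. The verification of consistency is modeled on Barto and Kozik [2].

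**LEMMA 3.2.** *Let $\Gamma$ be a finite language on a finite set $D$, with symmetric polymorphisms $s_N:D^N\to D$ for all $N$. Then there is a map $h$ from the rankings of nonempty subsets of $D$ to $D$ such that*

$$
\big(h(\operatorname{pr}_1(\prec)),\dots,h(\operatorname{pr}_n(\prec))\big)\in R \tag{3.2}
$$

*whenever $R\in\Gamma$ and $\prec$ is a ranking of a nonempty subset of $R$.*

*Proof. Step 1: reduction to idempotent operations.* Let $e:D\to D$ be a unary polymorphism whose image $A$ is as small as possible. Put $u_N(a):=e(s_N(a,\dots,a))$. The polymorphism $u_N\circ e$ has its image in $A$, so by minimality $u_N$ permutes $A$. Take $l\ge1$ such that $u_N^l$ is the identity on $A$. Then $u_N^{l-1}\circ e\circ s_N$ restricts to an idempotent symmetric operation on $A$ that preserves each $R\cap A^n$.

We have $e(R)\subset R\cap A^n$. So if $h$ works for the relations $R\cap A^n$, then ${\prec}\mapsto h(e(\prec))$ works for $\Gamma$. We may therefore assume that every $s_N$ is idempotent.

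*Step 2: a labeled system.* Fix an integer $k\ge1$. A *labeling* of a finite set $E$ is an injective map $F:2^E\to\{1,\dots,k\}$ that increases with inclusion. Take as variables the pairs $(X,f)$, where $\emptyset\ne X\subset D$ and $f$ is a labeling of $X$. For each $R\in\Gamma$, each nonempty $E\subset R$, and each labeling $F$ of $E$, impose the constraint

$$
(E;v_1,\dots,v_n),\qquad v_i=(\operatorname{pr}_iE,\ f_i),\qquad f_i(B):=F(\operatorname{pr}_i^{-1}B), \tag{3.3}
$$

with preimages taken in $E$. If $v_i=v_j$, injectivity of $F$ makes coordinates $i$ and $j$ agree on $E$, so repeated variables cause no difficulty.

Suppose that a step through (3.3) takes $B\subset\operatorname{pr}_iE$ to $B'\subset\operatorname{pr}_jE$. Then $\operatorname{pr}_i^{-1}B\subset\operatorname{pr}_j^{-1}B'$, and so

$$
f_i(B)\le f_j(B'). \tag{3.4}
$$

If equality holds, the two preimages coincide, and the reversed step takes $B'$ back to $B$.

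Let $p,q$ be walks from $v=(X,f)$ to itself, let $a\in X$, and put $B_j:=\{a\}+j(p+q)$. These sets are nonempty. By (3.4), $f(B_0)\le\dots\le f(B_k)$, so two consecutive labels agree. As $f$ is injective, the sequence $(B_j)$ is constant from that point on. Hence $B:=B_k$ satisfies $B+p+q=B$, and equality holds in (3.4) at every step of $p+q$ started from $B$.

This has two consequences. First, $f(B+p)=f(B)$, so $B+p=B$. Second, the reverse of $p+q$ takes $B$ to $B$. Every element of $B$ is reached from $a$ along $k(p+q)$, so walking back gives $a\in B$. Therefore

$$
a\in\{a\}+k(p+q)+p\qquad\text{for all }a\in X. \tag{3.5}
$$

*Step 3: a solution.* In (3.3), replace $E$ by its closure $\overline E$ under all the operations $s_N$. Then $\overline E\subset R$, and $\operatorname{pr}_i\overline E$ is the closure of $\operatorname{pr}_iE$. So condition (i) of Theorem 2.3 holds with $A_{(X,f)}=\overline X$.

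In the new system, the set of pairs joined along a given walk is preserved by every $s_N$. Hence the set of elements $a$ satisfying the membership in (3.5) is closed under every $s_N$. It contains $X$, and thus $\overline X$. This is condition (ii), and Theorem 2.3 gives a solution $x$ of the new system.

*Step 4: removal of the labels.* Choose $m$ with $m\ge2^{|D|}$ and $m\ge2^{|R|}$ for all $R\in\Gamma$. Each ranking $\prec$ of a nonempty $X\subset D$ defines a coloring of the subsets $K\subset\{1,\dots,k\}$ of size $2^{|X|}$. The color of $K$ is $x(X,f)$, where $f$ is the increasing bijection from $(2^X,\prec)$ onto $K$. Here variables that occur in no constraint are given any value in $D$.

The number of these colorings, the number of colors, and the sizes of the colored sets do not depend on $k$. By the finite Ramsey theorem, if $k$ is large enough, some set $H$ of size $m$ is homogeneous for all of them. Let $h(\prec)$ be the color taken on $H$ by the coloring associated with $\prec$.

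Given a ranking $\prec$ of $E\subset R$, choose an increasing injection $F:(2^E,\prec)\to H$. In the corresponding constraint (3.3), we have $x(v_i)=h(\operatorname{pr}_i(\prec))$. Since $\overline E\subset R$, this proves (3.2). $\square$

*Proof of Theorem 3.1.* The first two implications are the argument of [14], included because $\Gamma$ may be infinite.

[(a) $\Rightarrow$ (b)] Take as variables the $\mu\in\Delta(\mathbb Z)$ for which $N\mu$ is integer valued. Impose $(R;\lambda_1,\dots,\lambda_n)$ whenever $R\in\Gamma$, $\lambda\in\Delta(R)$, and $N\lambda$ is integer valued. The identity is a fractional solution. By (a) and Lemma 2.2, the system is finitely solvable. It has countably many variables, so it has a solution $x$. Then $s(a_1,\dots,a_N):=x(\frac1N\sum_j\delta_{a_j})$ is a symmetric polymorphism.

[(b) $\Rightarrow$ (a)] A finite system without a certificate has a fractional solution. The relaxation has rational data, so we may assume that the $\mu_v$ and the witnessing probabilities $\lambda$ have a common denominator $N$. Let $s$ be a symmetric polymorphism of arity $N$, and let $x(v)$ be its value on a list with frequencies $\mu_v$. For each constraint, apply $s$ to a list of $N$ tuples of $R$ with frequencies $\lambda$. The result is $(x(v_1),\dots,x(v_n))$, which therefore lies in $R$.

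[(c) $\Rightarrow$ (a)] Round the fractional solution given by Lemma 2.2.

[(a) $\Rightarrow$ (c)] The system $\sigma_\Gamma$ has countably many variables. By (a) and Lemma 2.2, it suffices to find a fractional solution of each of its finite subsystems.

Such a subsystem uses a finite language $\Gamma_0\subset\Gamma$ on a finite set $D$. Restrict the polymorphisms in (b) to $D$ and compose them with a retraction $\mathbb Z\to D$. Lemma 3.2 then applies to $\Gamma_0$ and gives a map $h$.

Let $\mu$ be a probability with finite support $E$. Draw a linear order $\tau$ on $2^E$ uniformly at random. Order the subsets of $E$ by their $\mu$-measure, break ties by $\tau$, and call the result $\prec_\mu$. This is a random ranking of $E$, because $\mu$ is strictly increasing on subsets of its support.

For any map $\pi$ on $E$, the map $B\mapsto\pi^{-1}B$ embeds $2^{\pi(E)}$ in $2^E$. The restriction of a uniformly random linear order to a subset is again uniformly random. Hence

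$$
\pi(\prec_\mu)\ \text{ has the same distribution as }\ \prec_{\pi\mu}, \tag{3.6}
$$

where $\pi\mu$ is the image measure.

For $\mu\in\Delta(D)$, let $T(\mu)\in\Delta(D)$ be the distribution of $h(\prec_\mu)$. It depends only on $\operatorname{tp}\mu$. Let $R\in\Gamma_0$ and $\lambda\in\Delta(R)$. By (3.2), the random tuple

$$
\big(h(\operatorname{pr}_1(\prec_\lambda)),\dots,h(\operatorname{pr}_n(\prec_\lambda))\big)
$$

lies in $R$. By (3.6), its marginals are $T(\lambda_1),\dots,T(\lambda_n)$. Thus $\operatorname{tp}\mu\mapsto T(\mu)$ is a fractional solution of all the constraints (3.1) with $R\in\Gamma_0$. $\square$

*Remarks.*

(1) For finite $D$, an ordinal rounding rule is constant on each cell of the subdivision of $\Delta(D)$ by the hyperplanes $\mu(B)=\mu(B')$. One polyhedral subdivision therefore serves all Farkas languages on $D$. Rounding schemes on domains of size at most four are studied in [5].

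(2) If $\Gamma$ is finite, then $\sigma_\Gamma$ has finitely many constraints. They can be computed by testing finite systems of weak and strict linear inequalities with integer coefficients. So (a) can be checked by a finite computation, a matter raised in [5], [6]. We need this in section 6.

## 4. From the Hahn–Banach theorem to compactness

We first locate the generalized Farkas lemma among the choice principles. Let FL denote the implication $(a_1)\Rightarrow(b_2)$ of [7, Theorem 3.1]. With the notation and conventions of that paper, it reads as follows.

Let $X,Y$ be separated locally convex spaces, $C\subset X$ a closed convex set, and $K\subset Y$ a convex cone. Let $g:X\to Y^\bullet$ have a closed convex $K$-epigraph, and let $f$ be a proper lower semicontinuous convex function that is finite somewhere on $C\cap g^{-1}(-K)$. Suppose that

$$
\mathfrak C:=\bigcup_{y^*\in K^+}\operatorname{epi}(f+y^*\circ g+i_C)^*
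$$

is weak\*-closed and that $f\ge\beta$ on $C\cap g^{-1}(-K)$, where $\beta\in\mathbb R$. Then $f+y^*\circ g\ge\beta$ on $C$ for some $y^*\in K^+$.

The passage to the algebraic Hahn–Banach theorem in [7] uses algebraic complements, which are not available in ZF. They are easily avoided.

**PROPOSITION 4.1.** *Over ZF, the statements FL and HB are equivalent.*

*Proof.* [FL $\Rightarrow$ HB] Let $S$ be sublinear on $X$, and let $\ell\le S$ be linear on a subspace $M$. The function $f(x):=\inf_{m\in M}\{S(x+m)-\ell(m)\}$ is finite and sublinear. Every linear minorant of $f$ extends $\ell$ and is dominated by $S$.

Moreover, $f$ is Lipschitz for the seminorm $\max\{f(x),f(-x)\}$. After factoring out the kernel of this seminorm, we may assume that $X$ is normed. Take $Y=C=X$, $K=\{0\}$, $g(x)=x$, and $\beta=0$. Then $\mathfrak C=(\partial f(0)+X^*)\times\mathbb R_+$. This set is either empty or equal to $X^*\times\mathbb R_+$, so it is closed in both cases. FL gives $y^*$ with $-y^*\le f$.

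[HB $\Rightarrow$ FL] The usual derivations of the separation theorem and of the Fenchel–Moreau theorem from HB involve no further choice. Put

$$
\Phi(x,y):=f(x)+i_C(x)+i_{\operatorname{epi}_Kg}(x,y).
$$

The set $\mathfrak C$ is the projection of $\operatorname{epi}\Phi^*$ to $X^*\times\mathbb R$. Being closed, it is the epigraph of the weak\*-lower semicontinuous convex function $q:=\inf_{y^*}\Phi^*(\cdot,y^*)$. The conjugate $q^*=\Phi^{**}(\cdot,0)=\Phi(\cdot,0)$ is proper. Hence $q$ is proper and

$$
q(0)=q^{**}(0)=-\inf\Phi(\cdot,0)\le-\beta.
$$

Thus $(0,-\beta)\in\mathfrak C$, which is the conclusion of FL. $\square$

**THEOREM 4.2** (Farkas lemma for infinite discrete systems). *Assume HB, and let $\Gamma$ be a Farkas language. Then every $\Gamma$-system has either a solution or a Farkas certificate, and not both. In particular, $\Gamma$ is compact.*

*Proof.* A solution gives a fractional solution made of point masses, so it excludes a certificate. If there is no certificate, Lemma 2.2 gives a fractional solution, and Theorem 3.1 rounds it to a solution. Finally, a certificate involves only finitely many constraints, so a finitely solvable system has none. $\square$

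*Example 4.3.* The following language on $\{-1,0,1\}$ goes back to Kun and Szegedy [15]. Its two relations are $x+y+z\ge1$ and $x+y+z\le-1$. The rule

$$
\rho(\mu):=\operatorname{sgn}\big(\mu(\{1\})-\mu(\{-1\})\big)
$$

is an ordinal rounding rule. Indeed, if three numbers in $[-1,1]$ have sum at least $1$, then so do their signs, and the second relation is symmetric to the first. So HB implies that this language is compact. It does not have width one, so by [24] its compactness yields a nonmeasurable set.

## 5. From compactness to the Farkas lemma

**THEOREM 5.1.** *If ZF is consistent, then so is ZF + DC + HB together with the statement that every compact language is a Farkas language.*

We use a symmetric extension, for which we refer to [10, Chapter 5]. As is customary, we speak of a countable transitive model $\mathfrak M$ of ZFC. The following objects are defined in $\mathfrak M$.

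Let $\mathbb T:=\mathbb R/\mathbb Z$ and $I:=\omega_1\times\{1,2,\dots\}$. For $i=(\alpha,N)$, put $\Omega_i:=\mathbb T^N$. Let $G_i$ be the group generated by the translations and the coordinate permutations of $\Omega_i$. Give $\Omega:=\prod_i\Omega_i$ the product of the Haar probabilities, and let $\mathbb B$ be its measure algebra.

The restricted product $G:=\bigoplus_iG_i$ acts on $\Omega$ and preserves the measure. It therefore acts on $\mathbb B$, on measurable functions, and on $\mathbb B$-names. As a discrete group, $G$ is a directed union of virtually abelian groups. So $G$ and all its subgroups are amenable.

For countable $J\subset I$, let $G^J$ be the normal subgroup of elements that are trivial on the blocks $\Omega_i$ with $i\in J$. These subgroups generate a countably complete normal filter. A name is *symmetric* if some $G^J$ fixes it. Let $\mathcal G$ be $\mathbb B$-generic over $\mathfrak M$, and let $\mathfrak N\subset\mathfrak M[\mathcal G]$ consist of the interpretations of the hereditarily symmetric names. Then $\mathfrak N$ satisfies ZF. We write $[\![\cdot]\!]$ for Boolean values and use three standard facts.

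*Names for reals.* A real measurable function $\varphi$ on $\Omega$ has a canonical name $\dot\varphi$, a Dedekind cut that contains the rational $q$ with Boolean value $\{q<\varphi\}$. The map $\varphi\mapsto\dot\varphi$ commutes with $G$. Each $\dot\varphi$ is hereditarily symmetric, because $\varphi$ depends on countably many blocks. A linear equation or inequality that holds almost everywhere on $p\in\mathbb B$ is forced by $p$. Functions with values in $\mathbb T$ are handled through representatives in $[0,1)$.

*Mixing.* Antichains of $\mathbb B$ are countable, and each element of $\mathbb B$ is fixed by some $G^J$. Hence a mixture of hereditarily symmetric names along an antichain is hereditarily symmetric. It follows that $\mathfrak N$ is closed under countable sequences in $\mathfrak M[\mathcal G]$. Thus $\mathfrak N$ satisfies DC (see also [11]).

*Zero–one law.* If $p\in\mathbb B$ is fixed by a dense group of translations of $\Omega_i$, then it is fixed by all of $G_i$. Indeed, translations act continuously on $L^2(\Omega)$, so $p$ is fixed by all translations of that block. It therefore does not depend on that block.

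**LEMMA 5.2.** *HB holds in $\mathfrak N$.*

*Proof.* By Luxemburg's theorem [18], HB is equivalent over ZF to the existence of a finitely additive probability on every nontrivial Boolean algebra. Let $B\in\mathfrak N$ be such an algebra.

By mixing, $B$ has a hereditarily symmetric name $\dot B$, including its operations, that is a nontrivial Boolean algebra with Boolean value $1$. Let $H=G^J$ fix $\dot B$. Again by mixing, there is an $H$-invariant set $\mathcal S\in\mathfrak M$ of hereditarily symmetric names $\dot b$ with $[\![\dot b\in\dot B]\!]=1$ that contains a name for each element of $B$.

The full extension satisfies the axiom of choice. By the maximum principle, there is a name $\dot U$, not necessarily symmetric, that is an ultrafilter of $\dot B$ with Boolean value $1$. The same is true of $\gamma\dot U$ for every $\gamma\in H$.

In $\mathfrak M$, fix a left invariant mean $m$ on $\ell^\infty(H)$. For $\dot b\in\mathcal S$, define $\varphi_{\dot b}\in L^\infty(\Omega)=L^1(\Omega)^*$ by

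$$
\int\varphi_{\dot b}\,w:=m\Big(\gamma\mapsto\int_{[\![\dot b\in\gamma\dot U]\!]}w\Big),\qquad w\in L^1(\Omega).
$$

Then $0\le\varphi_{\dot b}\le1$, and almost everywhere

$$
\begin{aligned}
\varphi_{\dot b}&=\varphi_{\dot c}&&\text{on }[\![\dot b=\dot c]\!],\\
\varphi_{\dot b}&=1&&\text{on }[\![\dot b=1]\!],\\
\varphi_{\dot b}&=\varphi_{\dot c}+\varphi_{\dot d}&&\text{on }[\![\dot b\text{ is the disjoint join of }\dot c,\dot d]\!].
\end{aligned} \tag{5.1}
$$

Indeed, for each $\gamma$ the indicators being averaged satisfy these identities, and we may test with functions $w$ supported on the set in question.

For $\delta\in H$, we have $[\![\delta\dot b\in\gamma\dot U]\!]=\delta[\![\dot b\in\delta^{-1}\gamma\dot U]\!]$. Invariance of $m$ and of the measure gives $\varphi_{\delta\dot b}=\delta\varphi_{\dot b}$. So the canonical name for the set of pairs $(\dot b,\dot\varphi_{\dot b})$, $\dot b\in\mathcal S$, is fixed by $H$ and is hereditarily symmetric. By (5.1), its interpretation is a finitely additive probability on $B$. $\square$

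*Proof of Theorem 5.1.* It remains to show that a language $\Gamma$ that is compact in $\mathfrak N$ is a Farkas language there. By Theorem 3.1, it suffices to produce a symmetric polymorphism of each arity $N$.

For $\alpha<\omega_1$, let $u_{\alpha,1},\dots,u_{\alpha,N}$ be the generic coordinates in the block $(\alpha,N)$. Put

$$
a_{\alpha,j}:=u_{\alpha,j}+\mathbb T^{\mathfrak M},\qquad F_\alpha:=\{a_{\alpha,1},\dots,a_{\alpha,N}\}.
$$

These $N$ cosets are distinct, because $[\![\dot u_{\alpha,j}-\dot u_{\alpha,l}=s]\!]=0$ for $j\ne l$ and every $s\in\mathbb T^{\mathfrak M}$. The canonical names of the cosets are fixed by translations and by the groups of the other blocks. Coordinate permutations of the block $(\alpha,N)$ permute them. Hence the sequence $(F_\alpha)_{\alpha<\omega_1}$ has a hereditarily symmetric name and belongs to $\mathfrak N$.

In $\mathfrak N$, consider the system with variables $(\alpha,t)$, where $t:F_\alpha\to\mathbb Z$. For $R\in\Gamma$, impose

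$$
(R;(\alpha,t_1),\dots,(\alpha,t_n))\quad\text{whenever }(t_1(a),\dots,t_n(a))\in R\text{ for all }a\in F_\alpha. \tag{5.2}
$$

A finite subsystem involves finitely many indices $\alpha$. It is solved by picking one $a\in F_\alpha$ for each of them and evaluating at $a$. By compactness, the whole system has a solution $x\in\mathfrak N$.

Let $\dot x$ be a name for $x$ fixed by $G^J$. Choose $\alpha$ such that $i:=(\alpha,N)\notin J$, so that $G_i$ fixes $\dot x$. For $z\in\mathbb Z^N$, let $t_z:F_\alpha\to\mathbb Z$ be given by $t_z(a_{\alpha,j})=z_j$, and put

$$
s(z):=x(\alpha,t_z).
$$

Then $s\in\mathfrak N$, and $s$ is a polymorphism of $\Gamma$ by (5.2).

For $d\in\mathbb Z$, let $p(z,d):=[\![\dot x(\alpha,\dot t_z)=d]\!]$. Translations of $\Omega_i$ fix both $\dot x$ and $\dot t_z$, so they fix $p(z,d)$. By the zero–one law, the coordinate permutations of $\Omega_i$ fix $p(z,d)$ as well.

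If $z'$ is a rearrangement of $z$, one of these permutations takes $\dot t_z$ to $\dot t_{z'}$, and hence takes $p(z,d)$ to $p(z',d)$. Therefore $p(z,d)=p(z',d)$ for all $d$, and $s$ is symmetric. $\square$

## 6. The equivalence between the discrete Farkas lemma and provability from the Hahn–Banach theorem

By Theorems 4.2 and 5.1, the compact languages of $\mathfrak N$ are exactly its Farkas languages. For finite languages this becomes a statement about provability.

**THEOREM 6.1.** *Assume that ZF is consistent, and let $\Gamma$ be a finite language, given by listing its tuples. The following statements are equivalent:*

(a) *$\Gamma$ is a Farkas language.*

(d$_1$) *ZF + FL proves that $\Gamma$ is compact.*

(d$_2$) *ZF + HB proves that $\Gamma$ is compact.*

(d$_3$) *ZF + DC + HB proves that $\Gamma$ is compact.*

*Proof.* By Theorem 3.1 and Remark (2) following it, ZF proves that (a) is equivalent to the outcome of a finite computation. So ZF proves (a) when it is true and refutes it when it is false.

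Theorem 4.2 now gives (a) $\Rightarrow$ (d$_2$), and Proposition 4.1 gives (d$_1$) $\Leftrightarrow$ (d$_2$). The implication (d$_2$) $\Rightarrow$ (d$_3$) is trivial. If (a) is false, the consistent theory of Theorem 5.1 proves that $\Gamma$ is not compact, so (d$_3$) fails. $\square$

We finish by showing that the relations cannot be allowed to be arbitrary compact sets. Let $\Gamma_{\rm abs}$ consist of the following four closed relations on $[-1,1]$:

$$
|x|+|y|=|z|,\qquad |x|=1,\qquad x=-2y,\qquad x=-3y. \tag{6.1}
$$

Systems and compactness are defined as before. Certificates are defined by (2.1), now with continuous functions $y_{c,i}$ on $[-1,1]$.

**PROPOSITION 6.2.** *In ZF, every unsolvable finite $\Gamma_{\rm abs}$-system has a Farkas certificate. However, $\Gamma_{\rm abs}$ is not compact in $\mathfrak N$.*

*Proof.* Taking absolute values maps the relations (6.1) onto the polytopes defined in powers of $[0,1]$ by

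$$
x+y=z,\qquad x=1,\qquad x=2y,\qquad x=3y. \tag{6.2}
$$

Consider a finite system. If the corresponding linear system (6.2) has no solution in $[0,1]$, separate the product of its polytopes from the subspace on which positions carrying the same variable agree. The coefficients $\eta_{c,i}$ of the separating functional give the certificate $y_{c,i}(x):=\eta_{c,i}|x|$.

Suppose instead that the linear system has a solution $(t_v)$. Its nonzero values meet finitely many cosets of the multiplicative group $\{2^j3^l:j,l\in\mathbb Z\}$. Choose a representative $t$ of each, and put $\varepsilon(2^j3^lt):=(-1)^{j+l}$ and $\varepsilon(0):=0$. Then $x(v):=\varepsilon(t_v)t_v$ solves the original system. This proves the first assertion.

Now work in $\mathfrak N$. Take an unknown $x_t$ for each $t\in(0,1]$, and impose

$$
|x_s|+|x_t|=|x_{s+t}|\ \ (s+t\le1),\qquad |x_1|=1,\qquad x_t=-2x_{t/2},\qquad x_t=-3x_{t/3}.
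$$

By the preceding paragraph, this system is finitely solvable. Suppose that it has a solution. The map $t\mapsto|x_t|$ is additive, nonnegative, and normalized, so $|x_t|=t$.

The function $c(u):=\operatorname{sgn}x_{4^{-u}}$, $u\ge0$, has period $1$. It therefore defines a map $c:\mathbb T\to\{-1,1\}$ with

$$
c(u+\tfrac12)=-c(u),\qquad c(u+\theta)=c(u),\qquad \theta:=\log9/\log4\notin\mathbb Q. \tag{6.3}
$$

Let $\dot c$ be a name for $c$ fixed by $G^J$, and choose $i=(\alpha,1)\notin J$. Let $\dot u$ name the generic point of $\Omega_i$. Let $p\ne0$ be the Boolean value of the statement that $\dot c$ is a map $\mathbb T\to\{-1,1\}$ satisfying (6.3). The group $G_i$ fixes $p$.

Put $b:=p\wedge[\![\dot c(\dot u)=1]\!]$. By (6.3), translation of $\Omega_i$ by $\theta$ fixes $b$, while translation by $\frac12$ takes $b$ to $p\wedge\neg b$. The multiples of $\theta$ are dense, so the zero–one law gives $b=p\wedge\neg b$. This forces $p=0$, a contradiction. $\square$
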